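\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\begin{document}
\title{Convergence Rates of Value Iteration\\ in CVaR-based Safety Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal Conditional Value-at-Risk of the largest stage cost on an infinite horizon is known to be the pointwise limit of a value iteration, provided that the model is continuous, the cost is bounded, and the control space is compact. We strengthen this theorem in three ways. Under the same assumptions, the finite-horizon values converge at each state uniformly over all risk levels, and even over all law-invariant coherent risk functionals. For a compact state space and a disturbance with a fixed compact support, this convergence is also uniform in the state if and only if the worst-case value function is continuous. For Lipschitz systems on a compact subset of $\mathbb{R}^n$, the error after $N$ iterations is $O((\ln\ln N/\ln N)^{1/n})$ in two settings. If the system is incrementally stabilizable and the disturbance satisfies a small-ball bound, the rate is uniform in the risk level. If the disturbance is additive, with a density bounded above and below on a ball, the rate holds at each risk level for almost every noise amplitude, with no stability assumption. In every dimension, one fixed system shows that the rate is sharp in both settings.
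\end{abstract}

\section{Introduction}
Safety of a stochastic control system is usually expressed by the probability of leaving a desired region \cite{abate}. This probability does not distinguish a slight excursion from a severe one. To account for severity, Chapman, Fau{\ss}, and Smith proposed to minimize the Conditional Value-at-Risk (CVaR) of the largest stage cost, which is the average of that cost in the worst fraction $\alpha$ of the cases \cite{chapman}. The sublevel sets of the optimal value are called risk-averse safe sets.

Wei, Fau{\ss}, and Chapman treated the infinite horizon \cite{wei}. Their main theorem states that a value iteration on a state space augmented by the running maximum converges pointwise to the optimal value. The theorem gives no error bound, and their computations are stopped when successive estimates are close. This matters for safety because the iterates approach the value from below, so a truncated iteration can declare an unsafe state to be safe. Moreover, the formula for the CVaR multiplies the error of the iteration by $1/\alpha$, and small values of $\alpha$ are the ones of interest.

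Error bounds are available for related problems. Discounting makes the Bellman operator a contraction, both for the CVaR of a cumulative reward \cite{muni} and for a maximum reward \cite{veviurko}. Without discounting, the classical convergence theory for non-negative costs is qualitative \cite{schal1}. Tkachev et al.\ bound the truncation error of a reachability probability when the safe region has no absorbing subset, or when a suitable excessive function is given \cite{tkachev}. Converging upper and lower bounds are known for finite models \cite{haddad}, and for uncountable models under conditions that include Lipschitz continuity of the value function \cite{grover}. These bounds concern a fixed target set. A supremum cost involves all cost thresholds at once, including those at which a controlled invariant set first appears. We are not aware of an earlier convergence rate for the iteration of \cite{wei}.

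In this paper, we improve the convergence theorem of \cite{wei} as follows.
\begin{enumerate}
\item With no further assumption, the truncation error at each state vanishes uniformly over all $\alpha\in(0,1]$ and all law-invariant coherent risk functionals. For a compact state space and a fixed compact disturbance support, we characterize when it is uniform in the state too (Theorem~\ref{thm:uniform}).
\item For incrementally stabilizable Lipschitz systems on a compact subset of $\mathbb{R}^n$, under a small-ball condition on the disturbance, this uniform error is $O((\ln\ln N/\ln N)^{1/n})$. The factor $\ln\ln N$ disappears for a finite disturbance space, and the exponent becomes $1$ for convex problems (Theorem~\ref{thm:rate}).
\item For arbitrary Lipschitz systems on a compact subset of $\mathbb{R}^n$ with non-degenerate additive noise on a ball, the rate $O((\ln\ln N/\ln N)^{1/n})$ holds at each fixed $\alpha$, for almost every noise amplitude (Theorem~\ref{thm:generic}).
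\item None of these rates can be improved within its class of systems (Theorem~\ref{thm:lower}).
\end{enumerate}

Two consequences concern practice. First, in the settings with uniform convergence, a second run of the same iteration, started from the worst-case value, supplies a rigorous stopping criterion and a certified policy (Corollary~\ref{cor:stop}). Second, accuracy $\varepsilon$ can require $\exp(\Theta(\varepsilon^{-n}\ln(1/\varepsilon)))$ iterations, even for linear dynamics with uniform noise.

Our main tool converts a finite-horizon policy into an infinite-horizon one by switching, at a random time, to a worst-case optimal controller. Several ingredients are borrowed. The worst-case recursion is that of Bertsekas \cite{bertsekas72}. The law of the switching time is modeled on the randomized rent-or-buy rule of Karlin et al.\ \cite{karlin}. Rungger and Tabuada obtain invariant sets of linear systems from nearby successive iterates and from inflated disturbances \cite{rungger}, and we use both devices. The use of almost-everywhere differentiability in a parameter is known as the monotonicity trick \cite{struwe}. Chains with resets are a standard source of slow value iteration in finite models \cite{haddad}.

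Section~\ref{sec:prelim} collects notation, and Section~\ref{sec:problem} defines the truncation error. Section~\ref{sec:approach} develops the switching argument. Section~\ref{sec:theory} proves the upper bounds, Section~\ref{sec:examples} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $a\vee b\coloneqq\max\{a,b\}$ and $a^+\coloneqq a\vee0$. Inequalities between vectors hold coordinatewise, and $\one$ is the vector of ones. We abbreviate lower semi-continuous by l.s.c., almost surely by a.s., and almost everywhere by a.e. Constants in $O(\cdot)$ may depend on the system, but never on the state, the threshold, or the risk functional.

\subsection{Conditional Value-at-Risk and the Increasing Convex Order}
For a bounded random variable $A$ and $\alpha\in(0,1]$, we use the formula of Rockafellar and Uryasev \cite{ru},
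\begin{equation}\label{eq:cvar}
\CVaR_\alpha(A)\coloneqq\inf_{s\in\mathbb{R}}\Big(s+\tfrac1\alpha E(A-s)^+\Big).
\end{equation}

\begin{definition}[Consistent risk functional]
We write $A\preceq B$ if $E(A-s)^+\le E(B-s)^+$ for all $s\in\mathbb{R}$. Following \cite{mao}, a real functional $\rho$ of the laws of bounded random variables is \emph{consistent} if $\rho(A+b)=\rho(A)+b$ for all $b\in\mathbb{R}$, and $A\preceq B$ implies $\rho(A)\le\rho(B)$.
\end{definition}

The CVaR is consistent by \eqref{eq:cvar}. So is every law-invariant convex, and hence every law-invariant coherent, risk functional on the bounded random variables of an atomless space \cite[Sec.~4.5]{fs}. If $B\ge0$, it suffices to check $A\preceq B$ for $s\ge0$. Indeed, for $s<0$ we have $E(A-s)^+\le EA^+-s$ and $E(B-s)^+=EB-s$.

\section{Problem Statement}\label{sec:problem}
The state, control, and disturbance spaces $S$, $C$, and $D$ are non-empty Borel spaces. The system is $X_{t+1}=f(X_t,U_t,W_t)$, where $W_t$ has the law $p(\cdot|X_t,U_t)$ given the past. We denote the resulting state transition kernel by $Q(\cdot|x,u)$. The class $\Pi$ consists of all Borel-measurable, randomized, history-dependent policies. A policy $\pi$ and an initial state $x$ induce a law $P_x^\pi$ of the state-control sequence. The following assumption is that of \cite{wei}, and it is in force throughout.

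\begin{assumption}[Continuous model]\label{as:basic}
The space $C$ is compact, $f$ is continuous, $p$ is weakly continuous, and the stage cost $c:S\times C\to\mathcal{Z}\coloneqq[0,\bar c]$ is continuous.
\end{assumption}

In particular, $Q$ is weakly continuous. Define
\[
Y\coloneqq\sup_{t\ge0}c(X_t,U_t),\qquad Y_N\coloneqq\max_{0\le t<N}c(X_t,U_t),\qquad Y_0\coloneqq0.
\]
For a consistent $\rho$, let $V_\rho^*(x)$ and $V_{\rho,N}(x)$ be the infima over $\pi\in\Pi$ of $\rho(Y)$ and $\rho(Y_N)$ under $P_x^\pi$. When $\rho=\CVaR_\alpha$, we write $V_\alpha^*$ and $V_{\alpha,N}$. The risk-averse safe sets are $\mathcal{S}_\alpha^r\coloneqq\{x\in S:V_\alpha^*(x)\le r\}$.

\begin{algorithm}[Value iteration \cite{wei}]\label{alg:vi}
For $s\in\mathbb{R}$ and $(x,z)\in S\times\mathcal{Z}$, let $v_0^s(x,z)\coloneqq(z-s)^+$ and
\begin{equation}\label{eq:vi}
v_{t+1}^s(x,z)\coloneqq\min_{u\in C}\int_S v_t^s\big(y,z\vee c(x,u)\big)\,Q(\mathrm{d}y|x,u).
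\end{equation}
\end{algorithm}

We use two standard consequences of Assumption~\ref{as:basic}.
\begin{itemize}
\item[(F1)] If the recursion \eqref{eq:vi} starts from a bounded l.s.c.\ function $g$, its minima are attained, and its $N$th iterate is l.s.c.\ and equals $\min_{\pi\in\Pi}E_x^\pi\,g(X_N,z\vee Y_N)$ \cite[Ch.~8]{bs}.
\item[(F2)] For each $x$, the set $\{P_x^\pi:\pi\in\Pi\}$ is convex \cite{dy} and weakly compact \cite{schal2}.
\end{itemize}

Thus $v_N^s(x,z)=\min_\pi E_x^\pi(z\vee Y_N-s)^+$. Its infinite-horizon counterpart is
\[
J_s(x,z)\coloneqq\inf_{\pi\in\Pi}E_x^\pi(z\vee Y-s)^+ .
\]
Both are non-increasing and 1-Lipschitz in $s$, and \eqref{eq:cvar} gives
\begin{equation}\label{eq:outer}
V_\alpha^*(x)=\min_{s\in\mathcal{Z}}\Big(s+\tfrac1\alpha J_s(x,0)\Big),\qquad
V_{\alpha,N}(x)=\min_{s\in\mathcal{Z}}\Big(s+\tfrac1\alpha v_N^s(x,0)\Big).
\end{equation}
The main theorem of \cite{wei} is that $v_N^s\uparrow J_s$ pointwise.\footnote{In \cite{wei}, $J_s$ is an infimum over stationary policies on $S\times\mathcal{Z}$. The two infima agree by that theorem, since $v_N^s$ is a lower bound for every policy in $\Pi$.} We will bound the following stronger measure of the error.

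\begin{definition}[Truncation error]
The number $e_N(x)$ is the infimum of all $\varepsilon\ge0$ with this property: for every $\pi\in\Pi$, there is a $\pi'\in\Pi$ such that
\begin{equation}\label{eq:dominate}
\big(Y-\varepsilon\ \text{ under }P_x^{\pi'}\big)\ \preceq\ \big(Y_N\ \text{ under }P_x^{\pi}\big).
\end{equation}
\end{definition}

The error $e_N(x)$ is non-increasing in $N$. For every consistent $\rho$, the definition gives
\begin{equation}\label{eq:allrisk}
0\le V_\rho^*(x)-V_{\rho,N}(x)\le e_N(x).
\end{equation}
In particular, no factor $1/\alpha$ appears for the CVaR. Next, for $\varepsilon\ge0$,
\begin{equation}\label{eq:hinge}
(z\vee y-s-\varepsilon)^+\le(z-s)^++\big(y-\varepsilon-(z\vee s)\big)^+,
\end{equation}
with equality if $\varepsilon=0$. Combining \eqref{eq:dominate} and \eqref{eq:hinge}, we obtain for all $s$ and $z$
\begin{equation}\label{eq:sandwich}
J_s(x,z)-e_N(x)\le J_{s+e_N(x)}(x,z)\le v_N^s(x,z)\le J_s(x,z).
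\end{equation}

\section{Worst-Case Switching Approach}\label{sec:approach}
\subsection{The Worst-Case Value}
Let $m_0\coloneqq0$ and
\begin{equation}\label{eq:minimax}
m_{t+1}(x)\coloneqq\min_{u\in C}\Big(c(x,u)\vee\operatorname*{ess\,sup}_{Q(\cdot|x,u)}m_t\Big),\qquad m\coloneqq\sup_t m_t.
\end{equation}
We call $m$ the \emph{worst-case value}. Its computation needs no augmented state. The next lemma is proved in the Appendix.

\begin{lemma}[Properties of $m$]\label{lem:m}
\textbf{a)} The minima in \eqref{eq:minimax} are attained, the functions $m_t$ and $m$ are l.s.c., and $m_t\uparrow m\le\bar c$. There is a Borel map $\kappa:S\to C$ such that $c(x,\kappa(x))\le m(x)$, and $m(y)\le m(x)$ for $Q(\cdot|x,\kappa(x))$-a.e.\ $y$.

\textbf{b)} For $r\ge0$, we have $v_t^r(x,0)=0$ if and only if $m_t(x)\le r$.

\textbf{c)} If every $p(\cdot|x,u)$ has support $D$, the essential supremum in \eqref{eq:minimax} equals $\sup_{w\in D}m_t(f(x,u,w))$.
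\end{lemma}

Define $\bar Y_t\coloneqq Y_t\vee m(X_t)$. By part a), if the feedback $\kappa$ is used from time $t$ onward, then
\begin{equation}\label{eq:backup}
Y\le\bar Y_N\le\bar Y_t\quad\text{a.s., for all }N\ge t.
\end{equation}
Let $\bar v_N^s$ be the $N$th iterate of \eqref{eq:vi} started from $\bar v_0^s(x,z)\coloneqq(z\vee m(x)-s)^+$. By (F1) and \eqref{eq:backup},
\begin{equation}\label{eq:upper}
J_s(x,z)\le\bar v_N^s(x,z)=\min_{\pi\in\Pi}E_x^\pi(z\vee\bar Y_N-s)^+.
\end{equation}

\subsection{Switching at a Random Time}
Switching to $\kappa$ at a fixed time can be expensive, because the worst case may be unlikely. A suitable random time removes this loss at all thresholds simultaneously.

\begin{definition}[Unavoidable function]
Let $T\ge1$ and $q\in(0,1]$. A Borel function $\ell:S\to\mathbb{R}$ is \emph{$(T,q)$-unavoidable} if $P_x^\pi(Y_T\ge\ell(x))\ge q$ for all $x\in S$ and $\pi\in\Pi$.
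\end{definition}

\begin{lemma}[Random switching]\label{lem:switch}
Let $\ell$ be $(T,q)$-unavoidable, let $k\ge1$ and $N\ge1+kT$, and set $\vartheta\coloneqq(1-q)^k$.

\textbf{a)} If $m\le\ell+\varepsilon$ with $\varepsilon\ge0$, then $e_N\le\varepsilon+\vartheta\bar c$ on $S$, and $\bar v_N^{s+\varepsilon+\vartheta\bar c}\le v_N^s$ for all $s$.

\textbf{b)} For all $s$, we have $\bar v_N^s-v_N^s\le\vartheta\bar c+\sup_{y,u}\int(m-\ell)^+\,\mathrm{d}Q(\cdot|y,u)$.
\end{lemma}

\begin{proof}
Fix $x$ and $\pi$, and let $t_j\coloneqq1+jT$. For $r\in\mathbb{R}$, define
\[
a_j\coloneqq P_x^\pi(Y_{t_j}>r),\qquad b_j\coloneqq P_x^\pi\big(Y_{t_j}\vee\ell(X_{t_j})>r\big).
\]
The event $\{Y_{t_j}\le r<\ell(X_{t_j})\}$ has probability $b_j-a_j$. Given any history in this event, the continuation of $\pi$ is a policy, so one of the next $T$ costs exceeds $r$ with probability at least $q$. Hence $a_{j+1}\ge a_j+q(b_j-a_j)$, that is,
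\[
q\,b_j\le a_{j+1}-(1-q)a_j.
\]
Multiply by $(1-q)^{k-1-j}$ and sum over $0\le j<k$. The right side telescopes, and so
\begin{equation}\label{eq:telescope}
\sum_{j=0}^{k-1}q(1-q)^{k-1-j}\,b_j\le a_k\le P_x^\pi(Y_N>r).
\end{equation}

Let $\tau$ be independent of the trajectory and equal to $t_j$ with probability $q(1-q)^{k-1-j}/(1-\vartheta)$, for $0\le j<k$. This law does not depend on $r$. Put $A\coloneqq Y_\tau\vee\ell(X_\tau)$. An unavoidable function is at most $\bar c$, so $A\in[0,\bar c]$. By \eqref{eq:telescope}, $(1-\vartheta)P(A>r)\le P_x^\pi(Y_N>r)$ for all $r$. For $s\ge0$, we have $(A-\vartheta\bar c-s)^+\le(1-\vartheta)(A-s)^+$. Integration of the tail bound over $r>s$ therefore gives
\begin{equation}\label{eq:A}
A-\vartheta\bar c\ \preceq\ \big(Y_N\text{ under }P_x^\pi\big).
\end{equation}

Now follow $\pi$ before time $\tau$ and use $\kappa$ from time $\tau$ onward. This is a finite mixture of policies, so by (F2) it induces the law $P_x^{\pi'}$ of some $\pi'\in\Pi$. By \eqref{eq:backup}, its trajectory satisfies
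\begin{equation}\label{eq:pathwise}
Y\le\bar Y_N\le\bar Y_\tau\le A+(m-\ell)^+(X_\tau)\quad\text{a.s.}
\end{equation}
In case a), the last term is at most $\varepsilon$, and both claims follow from \eqref{eq:A}, \eqref{eq:upper}, and \eqref{eq:hinge}. For b), note that $\tau\ge1$, so the law of $X_\tau$ is a mixture of the measures $Q(\cdot|y,u)$. The last term of \eqref{eq:pathwise} thus has expectation at most the stated supremum. Also, \eqref{eq:A} implies $E(A-s')^+\le E_x^\pi(Y_N-s')^++\vartheta\bar c$ for every $s'$. Take $s'=z\vee s$, use \eqref{eq:hinge} with $\varepsilon=0$, and minimize over $\pi$.
\end{proof}

\subsection{Outline of Theory}
Lemma~\ref{lem:switch} reduces the problem to finding an unavoidable function close to $m$. When $m$ is continuous, compactness provides one. To obtain rates, we first bound the horizon $T$ on which the worst-case problem is nearly solved. We then bound from below the probability that the disturbance imitates an adversary for $T$ consecutive steps.

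\section{Theoretical Results}\label{sec:theory}
By \eqref{eq:sandwich}, part a) of our first theorem contains the convergence $v_N^s\to J_s$.

\begin{theorem}[Uniform convergence]\label{thm:uniform}
Let Assumption~\ref{as:basic} hold.

\textbf{a)} For every $x\in S$, we have $e_N(x)\downarrow0$.

\textbf{b)} If $S$ is compact and $m$ is continuous, then $\sup_x e_N(x)\downarrow0$.

\textbf{c)} Suppose that $S$ and $D$ are compact and that every $p(\cdot|x,u)$ has support $D$. Then $V_{\alpha,N}(x)\to V_\alpha^*(x)$ uniformly in $(x,\alpha)\in S\times(0,1]$ if and only if $m$ is continuous.
\end{theorem}

\begin{proof}
For part \textbf{a)}, suppose that $e_N(x)>2\varepsilon>0$ for all $N$. Choose $\pi_N$ for which no $\pi'$ satisfies \eqref{eq:dominate} with $2\varepsilon$. By (F2), $P_x^{\pi_N}$ converges weakly to some $P_x^{\pi'}$ along a subsequence, to which we restrict $N$. Let
\[
h_N(s)\coloneqq E_x^{\pi_N}(Y_N-s)^+,\qquad h(s)\coloneqq E_x^{\pi'}(Y-s)^+.
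\]
Each $Y_t$ is a bounded continuous function of the trajectory, so $\liminf_N h_N(s)\ge E_x^{\pi'}(Y_t-s)^+$. Letting $t\to\infty$ gives $\liminf_N h_N(s)\ge h(s)$.

Only finitely many integers $j\ge0$ have $h(j\varepsilon)>0$, and each of them has $h((j+1)\varepsilon)<h(j\varepsilon)$. Hence, for some $N$, we have $h_N(j\varepsilon)\ge h((j+1)\varepsilon)$ for all $j\ge0$. Given $s\ge0$, choose $j$ with $s\le j\varepsilon<s+\varepsilon$. Then
\[
h_N(s)\ge h_N(j\varepsilon)\ge h((j+1)\varepsilon)\ge h(s+2\varepsilon),
\]
which contradicts the choice of $\pi_N$.

For part \textbf{b)}, fix $\varepsilon>0$ and let $\gamma_t(x)\coloneqq v_t^{m(x)-\varepsilon}(x,0)$. These functions are non-decreasing in $t$. They are l.s.c., since $v_t^s$ is l.s.c.\ in $x$ and 1-Lipschitz in $s$, and $m$ is continuous. For each $x$, the number $\gamma_t(x)$ is positive for large $t$. This is clear if $m(x)<\varepsilon$, and otherwise it follows from Lemma~\ref{lem:m}b and $m_t\uparrow m$. The increasing open sets $\{\gamma_t>0\}$ therefore cover $S$. By compactness, $\min_S\gamma_T>0$ for some $T\ge1$. Since $(Y_T-m(x)+\varepsilon)^+\le\bar c+\varepsilon$, the function $m-\varepsilon$ is $(T,q)$-unavoidable with $q=\min_S\gamma_T/(\bar c+\varepsilon)$. Lemma~\ref{lem:switch}a gives $\lim_N\sup_x e_N(x)\le\varepsilon$.

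In part \textbf{c)}, sufficiency follows from b) and \eqref{eq:allrisk}. For necessity, take $s=m_N(x)$ in \eqref{eq:outer} and use Lemma~\ref{lem:m}b to get $V_{\alpha,N}(x)\le m_N(x)$. If $0\le r<m(x)$, the same lemma gives $J_r(x,0)>0$. Then $V_\alpha^*(x)\ge\min\{r,J_r(x,0)/\alpha\}=r$ for small $\alpha$. Consequently,
\[
0\le m(x)-m_N(x)\le\sup_{\alpha}\big(V_\alpha^*(x)-V_{\alpha,N}(x)\big).
\]
By Lemma~\ref{lem:m}c and the compactness of $C$ and $D$, every $m_N$ is continuous. So is their uniform limit $m$.
\end{proof}

We turn to rates. From here on, $S$ is a compact subset of $\mathbb{R}^n$, with diameter $R$ in a fixed norm $\|\cdot\|$.

\begin{assumption}[Incrementally stabilizable system]\label{as:track}
The space $(D,d)$ is a compact metric space, and there are constants $a\in[0,1)$, $L>0$, $\beta\in(0,1]$, and $\nu\ge0$ with the following properties.
\begin{enumerate}
\item For all $x,y\in S$ and $u\in C$, there is a $u'\in C$ such that $c(y,u')\le c(x,u)+L\|x-y\|$ and
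\[
\|f(y,u',w)-f(x,u,w)\|\le a\|x-y\|\quad\text{for all }w\in D.
\]
\item The function $f(x,u,\cdot)$ is $L$-Lipschitz for all $(x,u)$.
\item Every $p(\cdot|x,u)$ gives mass at least $\beta\eta^\nu$ to every closed ball in $D$ of radius $\eta\in(0,1]$.
\end{enumerate}
\end{assumption}

The first property is a strict, discrete-time version of the non-expansivity condition of \cite{qr}. It holds with $u'=u$ if $f$ is a contraction in $x$ and $c$ is Lipschitz in $x$, uniformly in the other arguments. The third property holds with $\nu=0$ if $D$ is finite and its probabilities are bounded away from zero. Define
\begin{equation}\label{eq:Lambda}
\Lambda_N\coloneqq\begin{cases}\ln N/\ln\ln N,&\nu>0,\\ \ln N,&\nu=0.\end{cases}
\end{equation}

\begin{theorem}[Rate at all risk levels]\label{thm:rate}
Let Assumptions~\ref{as:basic} and \ref{as:track} hold, with $S\subset\mathbb{R}^n$ compact. Then
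\[
\sup_{x\in S}e_N(x)=O\big(\Lambda_N^{-1/n}\big).
\]
Suppose in addition that $S$ and $C$ are convex subsets of Euclidean spaces, $c$ is convex, and $f(\cdot,\cdot,w)$ is affine for each $w$. Then $\sup_x e_N(x)=O(\Lambda_N^{-1})$ in every dimension.
\end{theorem}

The proof uses a packing argument.

\begin{lemma}[Nested sets]\label{lem:pack}
Let $T>2^n$ and $\delta_T\coloneqq4RT^{-1/n}$. If $K_1\supseteq\dots\supseteq K_T$ are non-empty compact subsets of $S$, then for some $t<T$, every point of $K_t$ is within distance $\delta_T$ of $K_{t+1}$.
\end{lemma}

\begin{proof}
We may assume $R>0$. If the claim fails, choose $x_t\in K_t$ at distance more than $\delta_T$ from $K_{t+1}$ for each $t<T$, and choose any $x_T\in K_T$. The balls of radius $\delta_T/2$ about these points are disjoint and lie in a ball of radius $R+\delta_T/2$. Comparing volumes gives $T\le(1+T^{1/n}/2)^n$, which is false for $T>2^n$.
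\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The third property gives full support, so Lemma~\ref{lem:m}c applies. By the first property and induction in \eqref{eq:minimax}, every $m_t$ is $L$-Lipschitz.

\emph{Step 1: nearly invariant sets.} Call a non-empty compact set $K\subseteq S$ \emph{$(r,\delta)$-invariant} if each $x\in K$ has a control $u$ with $c(x,u)\le r$ such that $f(x,u,w)$ is within $\delta$ of $K$ for all $w$. We claim that then
\begin{equation}\label{eq:nearinv}
m\le r+L\delta/(1-a)\quad\text{on }K.
\end{equation}
Let $K'$ be the set of points of $S$ within $\delta'\coloneqq\delta/(1-a)$ of $K$. Given $y\in K'$, take a nearest point $x\in K$, its control $u$, and the control $u'$ from the first property. Then $c(y,u')\le r+L\delta'$, and every $f(y,u',w)$ is within $a\delta'+\delta=\delta'$ of $K$. By induction, $m_t\le r+L\delta'$ on $K'$ for all $t$, which proves \eqref{eq:nearinv}.

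\emph{Step 2: the worst-case horizon.} Fix $x\in S$ and $T>2^n$. Put $r\coloneqq m_T(x)$ and $K_t\coloneqq\{m_t\le r\}$. These compact sets are nested, and $x\in K_T$. Each point of $K_{t+1}$ has a control of cost at most $r$ whose successors all lie in $K_t$. By Lemma~\ref{lem:pack}, some $K_{t+1}$ with $t<T$ is $(r,\delta_T)$-invariant, and it contains $x$. Therefore
\begin{equation}\label{eq:mT}
m\le m_T+L\delta_T/(1-a)\quad\text{on }S.
\end{equation}

In the convex case, consider instead $K\coloneqq\frac1T(K_1+\dots+K_T)\subseteq S$, which also contains $x$. Given a point $\frac1T\sum_t x_t$ of $K$ with $x_t\in K_t$, choose a control $u_t$ for $x_t$ as above and apply $\frac1T\sum_t u_t$. The cost is at most $r$. The successor is $\frac1T\sum_t f(x_t,u_t,w)$, where $f(x_t,u_t,w)\in K_{t-1}$. Replacing $f(x_1,u_1,w)$ by $x\in K_T$ yields a point of $K$ and moves the average by at most $R/T$. So $K$ is $(r,R/T)$-invariant, and \eqref{eq:mT} holds with $R/T$ in place of $\delta_T$.

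\emph{Step 3: imitating the adversary.} For $\eta\in(0,1]$, we claim that for all $t$, $x$, and $\pi$,
\begin{equation}\label{eq:force}
P_x^\pi\big(Y_t\ge m_t(x)-tL^2\eta\big)\ge(\beta\eta^\nu)^t.
\end{equation}
This is trivial for $t=0$. For the step from $t$ to $t+1$, condition on $U_0=u$. If $c(x,u)\ge m_{t+1}(x)$, the event is certain. Otherwise, some $w\in D$ satisfies $m_t(f(x,u,w))\ge m_{t+1}(x)$. With probability at least $\beta\eta^\nu$ we have $d(W_0,w)\le\eta$, and then $m_t(X_1)\ge m_{t+1}(x)-L^2\eta$. The induction hypothesis, applied from $X_1$, completes the step.

\emph{Step 4: the choice of $T$.} Take $\eta=T^{-2}$ in \eqref{eq:force}. The function $\ell\coloneqq m_T-L^2/T$ is $(T,q)$-unavoidable with $q=(\beta T^{-2\nu})^T$. There is a constant $B\ge1$ such that $\ln(1/q)\le BT\ln T$ if $\nu>0$, and $\ln(1/q)\le BT$ if $\nu=0$. Set
\[
T\coloneqq\lfloor\Lambda_N/(2B)\rfloor,\qquad k\coloneqq\lfloor(N-1)/T\rfloor.
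\]
For large $N$, this gives $q\ge N^{-1/2}$, and so $\vartheta\le\exp(-qk)=O(1/N)$. By Step 2, $m-\ell=O(T^{-1/n})$, and $m-\ell=O(1/T)$ in the convex case. Lemma~\ref{lem:switch}a finishes the proof.
\end{proof}

The next theorem places no stability condition on the dynamics.

\begin{assumption}[Additive noise]\label{as:add}
The space $D$ is the closed unit ball of $\|\cdot\|$, and the measures $p(\cdot|x,u)$ have Lebesgue densities on $D$ between two fixed positive constants. The dynamics are $f(x,u,w)=F(x,u)+\sigma w$ with an amplitude $\sigma\in(0,\bar\sigma]$, where $F(S\times C)+\bar\sigma D\subseteq S$. The functions $F(\cdot,u)$ and $c(\cdot,u)$ are $L$-Lipschitz for every $u$.
\end{assumption}

\begin{theorem}[Rate for almost every amplitude]\label{thm:generic}
Let Assumptions~\ref{as:basic} and \ref{as:add} hold, with $S\subset\mathbb{R}^n$ compact. For Lebesgue-a.e.\ $\sigma\in(0,\bar\sigma]$,
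\[
\sup_{x,z,s}\big(J_s(x,z)-v_N^s(x,z)\big)=O\Big(\Big(\frac{\ln\ln N}{\ln N}\Big)^{1/n}\Big),
\]
with a constant that may depend on $\sigma$. The same bound, multiplied by $1/\alpha$, holds for $\sup_x(V_\alpha^*(x)-V_{\alpha,N}(x))$.
\end{theorem}

\begin{proof}
Write $m_t^\sigma$ and $m^\sigma$ to display the amplitude. By Lemma~\ref{lem:m}c, they are non-decreasing in $\sigma$. The monotone function $I(\sigma)\coloneqq\int_S m^\sigma(x)\,\mathrm{d}x$ has a finite derivative a.e. Fix a $\sigma$ at which it does. Take $T$ so large that $\delta\coloneqq\delta_T<\sigma/2$, and let $\sigma'\coloneqq\sigma-\delta$.

First, we show that
\begin{equation}\label{eq:shrink}
m^{\sigma-2\delta}\le m_T^{\sigma'}.
\end{equation}
Fix $x$, and put $r\coloneqq m_T^{\sigma'}(x)$, $K_t\coloneqq\{m_t^{\sigma'}\le r\}$, and $G_t\coloneqq\{g\in S:g+\sigma'D\subseteq K_t\}$. A point $y$ lies in $K_{t+1}$ exactly when some $u$ has $c(y,u)\le r$ and $F(y,u)\in G_t$. The sets $G_0\supseteq\dots\supseteq G_{T-1}$ are compact, and they are non-empty because $x\in K_T$. By Lemma~\ref{lem:pack}, for some $t<T-1$, every point of $G_t$ is within $\delta$ of $G_{t+1}$. Given $y\in K_{t+1}$, choose $u$ as above and $g\in G_{t+1}$ within $\delta$ of $F(y,u)$. Then
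\[
F(y,u)+(\sigma'-\delta)D\subseteq g+\sigma'D\subseteq K_{t+1}.
\]
At amplitude $\sigma'-\delta$, the system can thus be kept in $K_{t+1}$ with costs at most $r$. Since $x\in K_{t+1}$, this proves \eqref{eq:shrink}.

Second, let $\eta\coloneqq\delta/(L+1)$, and consider the system with amplitude $\sigma$. There is a constant $\beta>0$, independent of $T$, such that every ball of radius $\eta$ inside $F(x,u)+\sigma D$ has $Q(\cdot|x,u)$-mass at least $\beta\eta^n$. We claim that for all $x,y\in S$, $r\in\mathbb{R}$, and $\pi\in\Pi$,
\begin{equation}\label{eq:shadow}
\|x-y\|\le\eta\ \text{ and }\ m_t^{\sigma'}(y)>r\quad\Longrightarrow\quad P_x^\pi(Y_t>r-L\eta)\ge(\beta\eta^n)^t.
\end{equation}
The case $t=0$ is clear. Suppose that $m_{t+1}^{\sigma'}(y)>r$, and condition on $U_0=u$. If $c(y,u)>r$, then $c(x,u)>r-L\eta$. Otherwise, some $y'\in F(y,u)+\sigma'D$ has $m_t^{\sigma'}(y')>r$. Since $L\eta+\sigma'+\eta=\sigma$, the ball $y'+\eta D$ lies inside $F(x,u)+\sigma D$. So $\|X_1-y'\|\le\eta$ with probability at least $\beta\eta^n$, and the induction hypothesis applies.

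Take $y=x$ and $r=m_T^{\sigma'}(x)-\eta$ in \eqref{eq:shadow}, and use \eqref{eq:shrink}. It follows that $\ell\coloneqq m^{\sigma-2\delta}-\delta$ is $(T,q)$-unavoidable with $q=(\beta\eta^n)^T$. Here $\ln(1/q)=O(T\ln T)$. The densities of $Q$ are bounded above by a constant $\bar\beta$, so
\[
\int(m^\sigma-\ell)^+\,\mathrm{d}Q(\cdot|y,u)\le\delta+\bar\beta\big(I(\sigma)-I(\sigma-2\delta)\big)=O(\delta).
\]
Choose $T$ and $k$ as in Step 4 of the previous proof, in the case $\nu>0$. Lemma~\ref{lem:switch}b bounds $\bar v_N^s-v_N^s$ by the stated rate. The theorem now follows from \eqref{eq:upper} and \eqref{eq:outer}.
\end{proof}

The constants in these rates need not be known in order to stop the iteration. Given $m$, one can compute $\bar V_{\alpha,N}(x)\coloneqq\min_{s\in\mathbb{R}}(s+\frac1\alpha\bar v_N^s(x,0))$.

\begin{corollary}[Stopping criterion]\label{cor:stop}
Under Assumption~\ref{as:basic}, we have $V_{\alpha,N}\le V_\alpha^*\le\bar V_{\alpha,N}$, and hence
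\[
\{\bar V_{\alpha,N}\le r\}\subseteq\mathcal{S}_\alpha^r\subseteq\{V_{\alpha,N}\le r\}.
\]
The gap $\bar V_{\alpha,N}-V_{\alpha,N}$ tends to zero uniformly in $(x,\alpha)$ under the hypotheses of Theorem~\ref{thm:uniform}b. Under those of Theorem~\ref{thm:rate}, it obeys the bounds stated there for $e_N$. Under those of Theorem~\ref{thm:generic}, for a.e.\ $\sigma$, it obeys the bound stated there for $V_\alpha^*-V_{\alpha,N}$.
\end{corollary}

\begin{proof}
The inequalities follow from \eqref{eq:outer} and \eqref{eq:upper}. The proofs of Theorems~\ref{thm:uniform}b and \ref{thm:rate} use Lemma~\ref{lem:switch}a, which gives $\bar v_N^{s+\varepsilon'}\le v_N^s$ for all $s$, with $\varepsilon'=\varepsilon+\vartheta\bar c$. This implies $\bar V_{\alpha,N}\le V_{\alpha,N}+\varepsilon'$. The proof of Theorem~\ref{thm:generic} bounds $\bar v_N^s-v_N^s$ directly.
\end{proof}

\begin{remark}[Policy synthesis]
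Given $x$ and $\alpha$, let $s$ attain the minimum in $\bar V_{\alpha,N}(x)$. For $N$ steps, use a policy that attains $\bar v_N^s(x,0)$ in \eqref{eq:upper}, and then use $\kappa$. By \eqref{eq:backup}, this policy has $\CVaR_\alpha(Y)\le\bar V_{\alpha,N}(x)$ on the infinite horizon. Its suboptimality is therefore at most the gap in Corollary~\ref{cor:stop}.
\end{remark}

\section{Examples}\label{sec:examples}
\subsection{The Rates Are Sharp}
We use the maximum norm and the Morton ordering of the cube \cite{morton}. For $y\in[0,1)^n$, let $y_{il}$ be the $l$th binary digit of $y_i$, in the expansion that does not end in ones. Interleave the digits to define
\[
\phi(y)\coloneqq\sum_{l\ge1}\sum_{i=1}^n y_{il}\,2^{-(l-1)n-i}.
\]
This function is strictly increasing in each coordinate. Moreover, the $M=2^{ln}$ half-open dyadic cubes of side $2^{-l}$ can be numbered so that $\phi$ maps cube $j$ into $[j/M,(j+1)/M)$, for $0\le j<M$.

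Let $C$ be the closure of $C_0\coloneqq\{(b,y)\in[0,1)^n\times[0,1)^n:\phi(b)<\phi(y)\}$. Let $S\coloneqq[-2,3]^n$ and $\sigma\in(0,2]$. For a control $u=(b,y)$, define
\begin{equation}\label{eq:example}
f(x,u,w)\coloneqq y+\sigma w,\qquad c(x,u)\coloneqq3+\max_i(x_i-b_i)\in[0,6].
\end{equation}
The disturbances are independent and uniformly distributed, either on $D=[-1,1]^n$ or on $D=\{-\one,\one\}$. Assumptions~\ref{as:basic} and \ref{as:track} hold with $a=0$, and with $\nu=n$ or $\nu=0$, respectively. In the first case, Assumption~\ref{as:add} holds too. If $n=1$, then $\phi(y)=y$ and $C$ is a triangle, so the convexity conditions of Theorem~\ref{thm:rate} hold as well. In view of \eqref{eq:allrisk}, the next result therefore matches each rate in Section~\ref{sec:theory}.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider the system \eqref{eq:example} with either disturbance, and let $\Lambda_N$ be given by \eqref{eq:Lambda}. For every $n\ge1$, $\sigma\in[1,2]$, and $\alpha\in(0,1]$, and for all sufficiently large $N$,
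\[
V_\alpha^*(0)-V_{\alpha,N}(0)\ge\tfrac1{25}\,\Lambda_N^{-1/n}.
\]
\end{theorem}

\begin{proof}
\emph{The infinite horizon.} We show that $Y\ge3+\sigma$ a.s.\ under every policy. Fix $\eta>0$, and consider a trajectory with $Y\le3+\sigma-4\eta$. Write $U_t=(b_t,y_t)$, and choose $(b_t',y_t')\in C_0$ within $\eta$ of $U_t$. Suppose that $\sigma W_t\ge(\sigma-\eta)\one$ throughout some interval of times. For $t$ in this interval, the cost bound at time $t+1$ gives
\[
b_{t+1}\ge X_{t+1}-(\sigma-4\eta)\one\ge y_t+3\eta\one,
\]
and so $b_{t+1}'\ge y_t'+\eta\one$. Therefore $\phi(y_t')<\phi(b_{t+1}')<\phi(y_{t+1}')$.

For $t<t'$ in the interval, it follows that $\phi(y_{t'}')>\phi(b_{t+1}')$. Some coordinate of $y_{t'}'$ then exceeds that of $b_{t+1}'$, and thus $\|y_{t'}'-y_t'\|>\eta$. Since these points lie in the unit cube, the length of the interval is bounded in terms of $n$ and $\eta$. But the independent disturbances a.s.\ produce arbitrarily long intervals of this kind. Hence $Y>3+\sigma-4\eta$ a.s. As $\eta$ is arbitrary, $V_\alpha^*(0)\ge3+\sigma$.

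\emph{The finite horizon.} Let $h\coloneqq2^{-l}$ and $M\coloneqq h^{-n}$. Let $\xi_0=0,\xi_1,\dots,\xi_{M-1}$ be the lower corners of the numbered dyadic cubes of side $h$. Define the index
\[
j_t\coloneqq\min\{j:X_t\le\xi_j+\sigma\one\},
\]
so that $j_0=0$. As long as $j_t=j<M-1$, apply the control $(\xi_j+\frac h2\one,\,\xi_{j+1})\in C_0$. Its cost is at most $3+\sigma-h/2$, and it guarantees $j_{t+1}\le j+1$. Once the index reaches $M-1$, use any controls. Call a step an \emph{advance} if $j_{t+1}=j_t+1$, and a \emph{reset} if $j_{t+1}=0$.

Since $\sigma\ge1$, a reset occurs whenever $W_t\le0$. This has probability $2^{-n}$ for the first disturbance and $1/2$ for the second. Next, some coordinate $i$ of $\xi_{j+1}$ is at least $h$, and lowering it by $h$ gives a corner with a smaller index. An advance therefore requires $\sigma(1-W_{t,i})<h$. This has probability at most $h/2$ for the first disturbance and $1/2$ for the second.

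Thus, given any past, the probability that an advance occurs before the next reset is at most $\theta$, where $\theta\coloneqq2^nh$ in the first case and $\theta\coloneqq1/2$ in the second. Reaching the index $M-1$ takes at least $M-1$ advances with no reset between them. By a union bound over the starting time, this happens before time $N$ with probability at most $N\theta^{M-1}$. Taking $s=3+\sigma-h/2$ in \eqref{eq:cvar}, we obtain
\[
V_{\alpha,N}(0)\le3+\sigma-\frac h2+\frac6\alpha N\theta^{M-1}.
\]

Choose the least $l$ with $M\ge5n\Lambda_N$. In the first case, $\ln(1/\theta)\ge(1-o(1))\frac1n\ln\ln N$. So in both cases, $(M-1)\ln(1/\theta)\ge3\ln N$ for large $N$, and $N\theta^{M-1}\le N^{-2}$. Finally, $h\ge\frac12(5n\Lambda_N)^{-1/n}\ge\frac1{10}\Lambda_N^{-1/n}$. The error is at least $\frac1{20}\Lambda_N^{-1/n}-6/(\alpha N^2)$, which proves the theorem.
\end{proof}

\subsection{The Restrictions Are Needed}
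Both examples below are scalar and have a single control. Their disturbances are independent and uniform on $[-1,1]$.

\emph{Theorem~\ref{thm:rate} fails for $a=1$, and Theorem~\ref{thm:generic} can fail at a particular amplitude.} Let $(b_t)_{t\ge0}$ be a strictly decreasing convex sequence with limit zero. Such sequences can decay arbitrarily slowly. Let $g$ interpolate linearly between the values $g(b_t)=b_{t+1}$, with $g(0)=0$ and $g=b_1$ on $[b_0,\infty)$. Then $g$ is non-decreasing and 1-Lipschitz. On $S=[0,b_0+2]$, consider
\[
X_{t+1}=g(X_t)+1+W_t,\qquad c(x)=(b_0-x)^+ .
\]
Assumption~\ref{as:track} holds except that $a=1$, and Assumption~\ref{as:add} holds with $\sigma=\bar\sigma=1$. From $X_0=b_0$, we have $X_t\ge b_t$, so $Y_N\le b_0-b_N$. On the other hand, $t$ consecutive disturbances below $-1+\eta$ bring any state to at most $b_t+t\eta$. Hence $Y=b_0$ a.s., and the error is at least $b_N$ at every risk level.

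\emph{The bound of Theorem~\ref{thm:generic} cannot be made uniform in $\alpha$.} On $S=[-4,4]$, let $F(x)=\max\{-3,\min\{3x,3\}\}$, $c(x)=x^+$, and $\bar\sigma=1$. The interval $[-4,-\sigma/2]$ is invariant, so $m=0$ on it. From any $x>-\sigma/2$, repeated application of $x\mapsto F(x)+\sigma$ reaches $3+\sigma$, so $m(x)\ge3$. Thus $m$ is discontinuous for every $\sigma\in(0,1]$. By Theorem~\ref{thm:uniform}c, the convergence is not uniform in $(x,\alpha)$ for any amplitude.

\section{Conclusions}\label{sec:conc}
Under the assumptions of \cite{wei}, we have strengthened pointwise convergence of the finite-horizon values to convergence that is uniform over risk functionals at each state. For compact state spaces and a fixed compact disturbance support, continuity of the worst-case value decides whether it is uniform in the state as well. Under Assumption~\ref{as:track}, and for almost every amplitude under Assumption~\ref{as:add}, we have determined the worst-case order of the error.

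These rates are slow, so agreement between successive iterates is weak evidence of accuracy, and the two-sided test of Corollary~\ref{cor:stop} is preferable when $m$ is available. We have not verified our additional assumptions for the stormwater model of \cite{wei}. It would be useful to identify structure, such as the monotonicity common in water networks, that guarantees faster convergence.

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:m}]
We use two selection results, for bounded l.s.c.\ functions on $S\times C$ with $C$ compact. The minimum of such a function over $C$ is l.s.c.\ and is attained by a Borel selector \cite[Props.~7.32 and 7.33]{bs}. Along a bounded non-decreasing sequence of such functions, the minimum over $C$ commutes with the limit \cite[Lemma~4.2.4]{hl}.

For part \textbf{a)}, let $g:S\to[0,\bar c]$ be l.s.c., and write $\Gamma g(x,u)$ for its essential supremum under $Q(\cdot|x,u)$. We have $\Gamma g(x,u)>r$ exactly when $Q(\{g>r\}|x,u)>0$. The set $\{g>r\}$ is open, so its probability is l.s.c.\ in $(x,u)$ by weak continuity. Hence $\Gamma g$ is l.s.c. By induction, the minima in \eqref{eq:minimax} are attained, each $m_t$ is l.s.c., and $0\le m_t\le m_{t+1}\le\bar c$. Their supremum $m$ is l.s.c.\ too. Essential suprema commute with increasing limits, so $c\vee\Gamma m_t\uparrow c\vee\Gamma m$. Therefore $m(x)=\min_u(c\vee\Gamma m)(x,u)$, and a Borel minimizer $\kappa$ has the stated properties.

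For part \textbf{b)}, both conditions hold when $t=0$. By (F1), $v_t^r(y,z)$ equals $v_t^r(y,0)$ if $z\le r$, and it is positive if $z>r$. So $v_{t+1}^r(x,0)=0$ exactly when some $u$ has $c(x,u)\le r$ and $v_t^r(\cdot,0)=0$ a.e.\ under $Q(\cdot|x,u)$. By the induction hypothesis, this says that $(c\vee\Gamma m_t)(x,u)\le r$ for some $u$, that is, $m_{t+1}(x)\le r$.

For part \textbf{c)}, the set $\{w\in D:m_t(f(x,u,w))>r\}$ is open. Under full support, it has positive probability exactly when it is non-empty.
\end{proof}

\end{document}
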